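\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mta}{\mathbf{A}}
\newcommand{\mtb}{\mathbf{B}}
\newcommand{\mtm}{\mathbf{M}}
\newcommand{\mtx}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\per}{per}

\title{A degree bound for the full rank probability\\ of random matrices over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower bound is proved for the probability that an $n\times k$ matrix over $\Fq$ has rank $n$, when the entries in prescribed positions are zero and the others are independent and uniform. If every row has at least $d$ random entries and every column has at most $d$, the probability is at least $(1-1/q)^{Cn/d}$, where $C$ is an absolute constant. For $d$ dividing $n$, the exponent is optimal up to the value of $C$. By comparison, the block-diagonal bound of Salmond, Grant, Grivell and Chan has exponent $n$ on every regular pattern without a fully random $2\times2$ submatrix. The proof starts from a deletion--contraction inequality, which also yields the block-diagonal bound. Bounds with explicit constants are given in terms of a fractional matching of the pattern and, for square patterns, in terms of its permanent.
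\end{abstract}

\section{Introduction}

Let $\mtm$ be an $n\times k$ matrix over $\Fq$, with $n\le k$, in which the entries at known positions vanish and all others are drawn independently and uniformly. We will show that, if the random entries are spread evenly over the rows and columns, then their number alone gives a strong lower bound on the probability that $\mtm$ has full rank.

\begin{definition}
A \emph{pattern} is a matrix $\mtb\in\{0,1\}^{n\times k}$ with $n\le k$. We write $\mtm\sim\mathcal U(\mtb,q)$ if $m_{ij}=0$ whenever $b_{ij}=0$, and the remaining entries are independent and uniform on $\Fq$. The \emph{full rank probability} of $\mtb$ is
\[
P(\mtb)=\Pr(\operatorname{rank}\mtm=n),
\]
with $P(\mtb)=1$ if $n=0$.
\end{definition}

We identify $\mtb$ with the bipartite graph that joins row $i$ to column $j$ when $b_{ij}=1$. The \emph{degree} of a row or column is thus its number of random entries. A pattern is \emph{$d$-regular} if all its degrees equal $d$. Logarithms are natural.

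Work on $P(\mtb)$ for particular families of patterns is of two kinds. The first is exact enumeration, as in Haglund's formula for Ferrers shapes~\cite{Hag} and the formula of Lewis \emph{et al.}\ for a zero diagonal~\cite{LLMPSZ}. The simplest case is the classical identity
\begin{equation}\label{eq:full}
P(\one^{n\times k})=\frac{\gamma_k}{\gamma_{k-n}},\qquad \gamma_m=\prod_{s=1}^m\left(1-q^{-s}\right).
\end{equation}
The second is asymptotic, and asks when a sequence of patterns has the same limiting cokernel or rank distribution as the all-one pattern. Kang, Lee and Yu~\cite{KLY}, M\'esz\'aros~\cite{Mes} and Jang \emph{et al.}~\cite{JKLY} treat stair-shaped and band patterns, among others.

Less is known for general patterns. The bound of Ho \emph{et al.}~\cite{Ho} states that
\begin{equation}\label{eq:ho}
P(\mtb)\ge\left(1-\frac1q\right)^n
\end{equation}
whenever some matching of $\mtb$ covers all rows. Salmond, Grant, Grivell and Chan~\cite{SGGC} proved that deleting edges never increases $P$ (see also~\cite[Section~4]{JKLY}). They deduced that if $\mtb$ contains vertex-disjoint all-one blocks of sizes $n_\ell\times k_\ell$, with $n_\ell\le k_\ell$ and $\sum_\ell n_\ell=n$, then
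\begin{equation}\label{eq:block}
P(\mtb)\ge\prod_\ell\frac{\gamma_{k_\ell}}{\gamma_{k_\ell-n_\ell}}.
\end{equation}
This is the closest earlier result, and we know of no stronger one for general patterns. It depends on the presence of large blocks. If $\mtb$ is square, the blocks must be square. If $\mtb$ also has no $4$-cycle, then~\eqref{eq:block} reduces to~\eqref{eq:ho}, however large the degrees are.

Our main bound needs no blocks. For every $d$-regular pattern and every finite field, it lowers the exponent in~\eqref{eq:ho} from $n$ to $O(n/d)$.

\section{Main Results}

For an edge $e$ of $\mtb$, the \emph{contraction} $\mtb/e$ is obtained by removing the row and column of $e$. For a set $D$ of edges, the \emph{deletion} $\mtb\setminus D$ is obtained by setting those entries to zero. A \emph{star} is a set of edges with a common vertex, called its centre.

The first theorem is the algebraic ingredient and the second is the main bound. Theorems~\ref{th:pivot}--\ref{th:frac} are proved in the Appendix.

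\begin{theorem}\label{th:pivot}
If $D=\{e_1,\dots,e_r\}$ is a star in $\mtb$, then
\begin{equation}\label{eq:pivot}
P(\mtb)\ge\sum_{s=1}^r\left(q^{1-s}-q^{-s}\right)P(\mtb/e_s)+q^{-r}P(\mtb\setminus D).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $d\ge1$ be an integer, and let $\mtb$ be an $n\times k$ pattern whose rows have degree at least $d$ and whose columns have degree at most $d$. Then, for every prime power $q$,
\begin{equation}\label{eq:main}
P(\mtb)\ge\left(1-\frac1q\right)^{Cn/d}.
\end{equation}
\end{theorem}

If $d$ divides $n$, the pattern made of $n/d$ all-one blocks of size $d\times d$ has $P=\gamma_d^{n/d}\le(1-1/q)^{n/d}$. Hence the exponent in~\eqref{eq:main} is optimal up to $C$, uniformly in $n$, $d$ and $q$. In other words, the block-diagonal pattern maximises $-\log P$ among $d$-regular patterns of its size, up to a constant factor.

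Theorem~\ref{th:pivot} recovers~\eqref{eq:block}: delete the edges outside the blocks and apply~\eqref{eq:pivot} to one whole row after another. Theorem~\ref{th:main} then extends the procedure of~\cite{SGGC} as follows.
\begin{enumerate}
\item Delete edges of $\mtb$ to split it into vertex-disjoint pieces covering all rows. A piece with $n_\ell$ rows may be all-one, as before, or it may be any pattern with row degrees at least $d_\ell\ge1$ and column degrees at most $d_\ell$.
\item Multiply the values~\eqref{eq:full} for the all-one pieces and the bounds $(1-1/q)^{Cn_\ell/d_\ell}$ for the others.
\end{enumerate}

At the price of a logarithm, the degree condition can be dropped and the constant made explicit. A \emph{fractional matching} of $\mtb$ is a nonnegative real matrix $\mtx$ supported on $\mtb$, with row sums $1$ and column sums at most $1$. One exists whenever $P(\mtb)>0$.

\begin{theorem}\label{th:frac}
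For every fractional matching $\mtx$ of $\mtb$,
\[
P(\mtb)\ge\left(1-\frac1q\right)^{24\,\Phi(\mtx)},\qquad
\Phi(\mtx)=\sum_{x_{ij}>0}x_{ij}^2\log\frac{\eu}{x_{ij}}.
\]
\end{theorem}

For square patterns there is also a bound that is exact in the block-diagonal case.

\begin{theorem}\label{th:per}
If $\mtb$ is square, with row degrees $d_1,\dots,d_n\ge1$, then
\[
P(\mtb)\ge\per(\mtb)\prod_{i=1}^n\left(\frac{\gamma_{d_i}}{d_i!}\right)^{1/d_i},
\]
with equality if $\mtb$ is block diagonal with square all-one blocks.
\end{theorem}

\begin{proof}
Averaging~\eqref{eq:pivot} over the orderings of the $f$ edges in a row gives $P(\mtb)\ge\frac{1-q^{-f}}{f}\sum_eP(\mtb/e)$, with the sum over that row. Iterating in a fixed order of the rows,
\[
P(\mtb)\ge\sum_\pi\prod_i\frac{1-q^{-f_i}}{f_i},
\]
where $\pi$ ranges over perfect matchings and $f_i$ counts the neighbours of $i$ that $\pi$ does not match to earlier rows. As in~\cite{Rad}, $f_i$ is uniform on $\{1,\dots,d_i\}$ when $\pi$ is fixed and the order is uniformly random. Average over orders and apply the AM--GM inequality to each term. The equality case follows from~\eqref{eq:full}.
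\end{proof}

\section{Discussion}

A pattern describes a random linear code in which each of $k$ received symbols combines a prescribed subset of $n$ source symbols. Then $P(\mtb)$ is the probability of successful decoding. To guarantee failure probability at most $\delta$, the bound~\eqref{eq:ho} requires a field of size about $n/\delta$. Under the hypotheses of Theorem~\ref{th:main}, any $q\ge2Cn/(d\delta)$ suffices. The largest $d$ for which those hypotheses can be met by deleting edges is found by maximum flow computations, with no search for bicliques.

Two examples show the size of the gain. The incidence matrix of a projective plane is $d$-regular with $n=d^2-d+1$ and has no $4$-cycle. Here~\eqref{eq:block} has exponent $n$, while~\eqref{eq:main} has exponent $O(\sqrt n)$. Next, index rows and columns by the $n=2^m-1$ nonzero vectors of $\mathbb F_2^m$, and let $b_{xy}=\langle x,y\rangle$. A Hadamard matrix of order $n+1$ has norm $\sqrt{n+1}$, so every square all-one block has side at most $\sqrt{n+1}$. Thus, for fixed $q$, the best form of~\eqref{eq:block} tends to zero. Theorem~\ref{th:main}, with $d=(n+1)/2$, gives $P(\mtb)\ge(1-1/q)^{2C}$.

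The constant $C$ produced by the proof is very large, and we have not computed it. For numerical work, Theorems~\ref{th:frac} and~\ref{th:per} are preferable. For example, Theorem~\ref{th:per} and the van der Waerden bound give $P(\mtb)\ge(\gamma_d/(\eu\sqrt d))^{n/d}$ for $d$-regular patterns. We do not know whether the logarithm in Theorem~\ref{th:frac} can be removed for every $\mtx$.

The proofs use several known ideas. Pivots are chosen along a random matching, and a pivot is costly only when it is predictable. The lemma that expresses this resembles the probing rules of query-commit matching~\cite{GKS}. Predictability is controlled by the small gap between Radhakrishnan's entropy estimate~\cite{Rad} and the van der Waerden bound. Christoph \emph{et al.}~\cite{CDGHMM} used this gap to bound the number of cycles in a random cycle-factor, and Lemma~\ref{lm:matching} is a weighted variant of their argument. Its direct use gives the exponent $O(n\log d/d)$. Most of our work goes into removing the logarithm, by choosing the order of the last pivots in a Poisson model. That part uses the projection property of score functions, familiar from Stam's inequality~\cite{Stam}, and Marton's sequential coupling~\cite{Mar}.

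\appendix
\section*{Appendix}

Throughout, $\ent$ denotes entropy, and
\[
\lambda=-\log(1-1/q),\qquad \psi(x)=x-1-\log x\ \ge\ (1-\sqrt x)^2 .
\]

\begin{proof}[Proof of Theorem~\ref{th:pivot}]
Let $\mtm\sim\mathcal U(\mtb,q)$. We first show that, for every fixed matrix $\mta$,
\begin{equation}\label{eq:shift}
\Pr(\operatorname{rank}(\mtm+\mta)=n)\ge P(\mtb).
\end{equation}
A given row of $\mtm+\mta$ is uniform on a coset $a+V$ of a coordinate subspace $V$. Condition on the other rows, and let $U$ be their span. Since $|(a+V)\cap U|\le|V\cap U|$, replacing $a$ by $0$ cannot increase the probability of full rank. Doing this for each row proves~\eqref{eq:shift}. Conditioning on the entries in $D$ and applying~\eqref{eq:shift} also recovers the monotonicity $P(\mtb)\ge P(\mtb\setminus D)$ of~\cite{SGGC}, for any edge set $D$.

Now fix an edge $e$. With probability $1/q$ its entry is zero, and then $\mtm\sim\mathcal U(\mtb\setminus\{e\},q)$. Otherwise, condition on the row and column of $e$ and pivot on $e$. The Schur complement is a fixed matrix plus a matrix with law $\mathcal U(\mtb/e,q)$. By~\eqref{eq:shift},
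\[
P(\mtb)\ge(1-q^{-1})P(\mtb/e)+q^{-1}P(\mtb\setminus\{e\}).
\]
Apply this to $e_1,\dots,e_r$ in turn, noting that $(\mtb\setminus\{e_1,\dots,e_{s-1}\})/e_s=\mtb/e_s$.
\end{proof}

The proof of Theorem~\ref{th:main} uses four lemmas. The first bounds the cost of a random pivot.

\begin{lemma}\label{lm:step}
Let $D$ be a star in $\mtb$, and let $p_0$ and $p_e$ $(e\in D)$ be nonnegative numbers with sum $1$. Then, with $0\log0=0$,
\[
\log P(\mtb)\ge\sum_{e\in D}p_e\log P(\mtb/e)+p_0\log P(\mtb\setminus D)-4\lambda\sum_{e\in D}p_e^3 .
\]
\end{lemma}

\begin{proof}
Put $z_0=P(\mtb\setminus D)$. List the edges $e\in D$ with $P(\mtb/e)>z_0$ as $e_1,\dots,e_r$, so that $z_s=P(\mtb/e_s)$ is nonincreasing. Put $z_{r+1}=z_0$ and $a_s=p_{e_1}+\dots+p_{e_s}$. Theorem~\ref{th:pivot}, monotonicity and summation by parts give
\begin{align*}
P(\mtb)&\ge z_0+\sum_{s=1}^r(1-q^{-s})(z_s-z_{s+1}),\\
\sum_{e\in D}p_eP(\mtb/e)+p_0z_0&\le z_0+\sum_{s=1}^ra_s(z_s-z_{s+1}).
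\end{align*}
Let $\theta$ be the minimum of $1$ and the ratios $(1-q^{-s})/a_s$. By concavity of the logarithm, it suffices to prove $-\log\theta\le4\lambda\sum_ep_e^3$.

Suppose that $\theta<1$ is attained at $s$, so that $a_s>1-2^{-s}$. Convexity gives $-\log(1-q^{-s})\le2^{1-s}\lambda\le1$. Hence
\[
-\log\theta\le a_s-1+2^{1-s}\lambda\le2^{1-s}\lambda a_s\le\frac{4\lambda a_s^3}{s^2}\le4\lambda\sum_ep_e^3,
\]
where the third inequality uses $2^{1-s}s^2\le4(1-2^{-s})^2$ for integers $s\ge1$.
\end{proof}

The second lemma supplies the random matching. It relies on two classical results. A doubly stochastic matrix of order $k$ has permanent at least $k!/k^k$~\cite{Ego,Fal}. A nonnegative matrix with the same support as a doubly stochastic matrix can be made doubly stochastic by positive row and column scalings~\cite{SK}. Sums over $i,j$ are restricted to $x_{ij}>0$.

\begin{lemma}\label{lm:matching}
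Let $\mtx$ be a fractional matching of $\mtb$, with column sums $c_j$. There is a random matching $\pi$ covering all rows, with $\Pr(\pi(i)=j)=x_{ij}$, such that the following holds for every order of the rows. Put
\[
y_{ij}=1-\sum_{i'\text{ before }i}x_{i'j},\qquad t_i=\frac{x_{i\pi(i)}}{y_{i\pi(i)}},\qquad
\Gamma=\sum_{i,j}x_{ij}\log y_{ij}-\sum_j\int_{1-c_j}^1\log u\,du .
\]
Let $p_i$ be the conditional probability of the realised value of $\pi(i)$, given the values of $\pi$ at earlier rows. Then
\[
\Ex\,\psi(t_i/p_i)\le\Ex\log\frac{p_i}{t_i},\qquad
\sum_i\Ex\log\frac{p_i}{t_i}\le\Gamma,\qquad
\Gamma\le\sum_i\Ex\,t_i\le2\Gamma .
\]
\end{lemma}

\begin{proof}
Suppose first that $n=k$. The matrix $\mtx$ is in the relative interior of the face of the Birkhoff polytope determined by its support. Therefore the law of maximum entropy with marginals $\mtx$ has the form $\prod_iw_{i\pi(i)}/\per(w)$, where $w$ has the same support as $\mtx$. Scaling does not change this law, so we may take $w$ doubly stochastic. By Gibbs' inequality in each row,
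\[
\ent(\pi)=\log\per(w)-\sum_{i,j} x_{ij}\log w_{ij}\ge\log\frac{k!}{k^k}-\sum_{i,j} x_{ij}\log x_{ij}.
\]
If $m=k-n>0$, append $m$ rows equal to $((1-c_j)/m)_j$, apply the square case, and forget the added rows. This loses at most $\log m!$ of entropy. Since $k!/k^k\ge\eu^{-n}m!/m^m$, in both cases
\begin{align}
\ent(\pi)+\sum_{i,j} x_{ij}\log x_{ij}&\ge-n-\sum_j(1-c_j)\log(1-c_j)\notag\\
&=\sum_j\int_{1-c_j}^1\log u\,du.\label{eq:entropy}
\end{align}

Column $j$ is unused by the rows before $i$ with probability $y_{ij}$. Hence $\Ex(t_i/p_i)\le\sum_j(x_{ij}/y_{ij})y_{ij}=1$, which gives the first assertion. The second follows from~\eqref{eq:entropy} and the chain rule $\sum_i\Ex\log p_i=-\ent(\pi)$. For the third, the intervals $[y_{ij}-x_{ij},y_{ij}]$ tile $[1-c_j,1]$, so
\[
\Gamma=\sum_{i,j}\int_{y_{ij}-x_{ij}}^{y_{ij}}\log\frac{y_{ij}}u\,du
=\sum_{i,j}y_{ij}\sum_{s\ge2}\frac{(x_{ij}/y_{ij})^s}{s(s-1)} .
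\]
The term for $(i,j)$ lies between $x_{ij}^2/(2y_{ij})$ and $x_{ij}^2/y_{ij}$, and $\Ex\,t_i=\sum_jx_{ij}^2/y_{ij}$.
\end{proof}

Let $R$ be a final segment of the order, and obtain $\mtb'$ from $\mtb$ by contracting the edges of $\pi$ at rows outside $R$. Applying Lemma~\ref{lm:step} to these rows in turn, with the conditional law of $\pi(i)$, gives
\begin{equation}\label{eq:rows}
-\log P(\mtb)\le\Ex[-\log P(\mtb')]+4\lambda\sum_{i\notin R}\Ex\,p_i^2 .
\end{equation}

We next set up the Poisson model. Let $\mu=(\mu_{ij})$ be nonnegative weights, with row sums $r_i$, column sums $c_j$ and total $|\mu|$. Let $\eta$ be the multiset of edges whose multiplicities are independent Poisson variables with means $\mu_e$. Its elements are called \emph{points}. Write $v=\partial\eta=(\alpha,\beta)$ for its vector of row and column degrees, $Q$ for the law of $v$, and $\Ex_\mu$ for expectation.

Let $Z(v)$ be the permanent of the matrix $\mu$ with row $i$ repeated $\alpha_i$ times and column $j$ repeated $\beta_j$ times. A multiset $\eta$ with $\partial\eta=v$ accounts for $\alpha!\beta!/\prod_e\eta_e!$ terms of this permanent, where $\alpha!=\prod_i\alpha_i!$. Thus
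\begin{equation}\label{eq:Q}
Q(v)=\eu^{-|\mu|}\frac{Z(v)}{\alpha!\,\beta!}.
\end{equation}
For $e=(i,j)$ with $\mu_e>0$, and for $Q(v)>0$, define
\[
W_e(v)=\sum_{i',j'}\mu_{ij'}\mu_{i'j}\frac{Q(v-\partial(i',j'))}{Q(v)},\qquad
\varphi_e(v)=\frac{\mu_e}{\mu_e+W_e(v)},
\]
where the sum is over all rows $i'$ and columns $j'$. Expanding $Z(v+\partial e)$ along its added row and column gives the first relation below. The second is immediate from the definition of $W_e$:
\begin{equation}\label{eq:W}
Z(v+\partial e)=(\mu_e+W_e(v))Z(v),\qquad \Ex_\mu W_e\le r_ic_j .
\end{equation}

\begin{lemma}\label{lm:poisson}
\textup{(a)} Let $\mu\ge h\nu$ entrywise, where $h\ge1$ is an integer and $\nu_e>0$. Let $W^{(1)},\dots,W^{(h)}$ be independent copies of $W_e$ in the model with weights $\nu$. For every convex nonincreasing $f$ on $[0,\infty)$,
\[
\Ex_\mu f(W_e)\le\Ex f\bigl(h(W^{(1)}+\dots+W^{(h)})\bigr).
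\]
\textup{(b)} There are continuous functions $L(\mu)$ and $G(\mu)$, vanishing at $0$ and continuously differentiable in the positive coordinates, such that
\[
G(\mu)=L(\mu)-\sum_{e=(i,j)}\mu_e\left(\log\frac{r_ic_j}{\mu_e}-1\right)\ge0
\]
and, when $\mu_e>0$,
\[
\frac{\partial L}{\partial\mu_e}=\Ex_\mu\log\left(1+\frac{W_e}{\mu_e}\right),\qquad
\frac{\partial G}{\partial\mu_e}=\Ex_\mu\log\frac{\mu_e+W_e}{r_ic_j}.
\]
\end{lemma}

\begin{proof}
(a) Write $v=v_1+\dots+v_h+v_0$ with independent summands, where $v_1,\dots,v_h$ have law $Q_\nu$. Let $Q'$ be the law of $v-v_\ell$, for $1\le\ell\le h$. For any vector $z$,
\[
Q_\mu(v-z)=\sum_{w}Q_\nu(w-z)Q'(v-w)\ge Q_\mu(v)\,\Ex\left[\frac{Q_\nu(v_\ell-z)}{Q_\nu(v_\ell)}\,\Big|\,v\right],
\]
where the inequality drops the terms with $Q_\nu(w)=0$. As $\mu_{ij'}\mu_{i'j}\ge h^2\nu_{ij'}\nu_{i'j}$, we obtain $W_e(v)\ge h^2\Ex[W^{(\ell)}\mid v]$, with $W^{(\ell)}$ computed from $v_\ell$. Average over $\ell$ and apply Jensen's inequality.

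(b) Put $L=\Ex_\mu\log Z(v)-\sum_e\mu_e\log\mu_e$. By~\eqref{eq:Q}, the first term is $\eu^{-|\mu|}\sum_vZ\log Z/(\alpha!\beta!)$. For degree vectors of $m$ points we have $Z\le m!(\max_e\mu_e)^m$, and $\sum1/(\alpha!\beta!)=(nk)^m/m!^2$. The series therefore converges locally uniformly, and it may be differentiated termwise in the positive coordinates. Differentiating the Poisson law and the integrand gives
\[
\frac{\partial}{\partial\mu_e}\Ex_\mu\log Z=\Ex_\mu\log\frac{Z(v+\partial e)}{Z(v)}+\Ex_\mu\frac{\partial Z/\partial\mu_e}{Z}.
\]
The last term is $1$, because $\sum_vZ(v)/(\alpha!\beta!)=\eu^{|\mu|}$. Together with~\eqref{eq:W}, this gives both derivatives. Finally,
\[
G=|\mu|+\Ex_\mu\log Z-\sum_ir_i\log r_i-\sum_jc_j\log c_j .
\]
This is the relative entropy of $Q$ with respect to independent Poisson degrees with means $r_i$ and $c_j$, so it is nonnegative.
\end{proof}

In the next lemma and in Steps 1--3 below, $\mtb$ is $d$-regular of order $n$, with edge set $E$, and $d$ exceeds a sufficiently large absolute constant. All implied constants are absolute. Put
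\[
N=n/d,\qquad F=d^{1/5},\qquad u_0=10^4/d^2,\qquad u_1=F/d^2 .
\]
We will use the inequality
\begin{equation}\label{eq:gain}
p^2\le t^{3/2}+\frac{5\,\psi(t/p)}{\log F}\qquad(0<p\le1,\quad 0<t\le64/F).
\end{equation}
It is clear if $p\le t^{3/4}$. Otherwise $t/p<(64/F)^{1/4}$, and so $\psi(t/p)\ge\frac15\log F$.

\begin{lemma}\label{lm:core}
The set $E$ can be partitioned into a set $K$ and stars $D_1,\dots,D_T$ such that, with $E_\ell=K\cup D_1\cup\dots\cup D_\ell$,
\begin{equation}\label{eq:cost}
\sum_{e\in K}\int_0^{u_1}\Ex_{u\one_K}\varphi_e^2\,du
+u_1\sum_{\ell=1}^T\sum_{e\in D_\ell}\Ex_{u_1\one_{E_\ell}}\varphi_e^2=O(N).
\end{equation}
\end{lemma}

\begin{proof}
Call $A\subseteq E$ a \emph{core} if every vertex incident with $A$ has degree at least $d/8$ in $A$, and
\begin{equation}\label{eq:core}
\Ex_{u_0\one_A}\log(1+W_e/u_0)\ge1\qquad\text{for all }e\in A.
\end{equation}
By Lemma~\ref{lm:poisson}(a) with $h=1$, a union of cores is a core. Let $K$ be the largest core.

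\emph{Every nonempty subgraph of minimum degree at least $d/2$ contains a nonempty core.} Suppose that such a subgraph, with edge set $A_0$, contains none. Then $A_0$ can be emptied by repeating two operations on the current set $A$: delete an edge violating~\eqref{eq:core}, or delete, one by one, all edges at a vertex of degree less than $d/8$. The subgraph has at most $4|A_0|/d$ vertices, so the second operation deletes at most $|A_0|/2$ edges in total.

By both parts of Lemma~\ref{lm:poisson}, deleting $e$ lowers $L(u_0\one_A)$ by at most
\[
\int_0^{u_0}\Ex_{u_0\one_A}\log(1+W_e/u)\,du\le u_0\bigl(1+\Ex_{u_0\one_A}\log(1+W_e/u_0)\bigr).
\]
This is at most $2u_0$ in the first operation. It is always at most $u_0(1+\log10001)$, since $\Ex W_e\le(u_0d)^2=10^4u_0$. Hence
\[
L(u_0\one_{A_0})\le u_0|A_0|\left(2+\tfrac12\log10001\right)<6.7\,u_0|A_0|.
\]
But $G\ge0$ gives $L(u_0\one_{A_0})\ge u_0|A_0|(\log2500-1)>6.8\,u_0|A_0|$, a contradiction.

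\emph{Choice of the stars.} Let $V$ be the set of vertices incident with $K$. First add the edges of $E\setminus K$ that lie inside $V$, one row at a time. Then repeat the following while some vertex is outside $V$. By the maximality of $K$, some vertex outside $V$ has fewer than $d/2$ neighbours outside $V$, and hence more than $d/2$ in $V$. Add the star joining it to $V$, and add the vertex to $V$. This exhausts $E$. The centre of $D_\ell$ has degree at least $d/8$ in $E_\ell$, and its other vertices have degree at least $d/8$ in $E_{\ell-1}$.

\emph{The first sum.} Let $e\in K$, and let $\rho=\Pr(W_e\ge u_0)$ under the weights $u_0\one_K$. From~\eqref{eq:core}, the inequality $\log(1+x)\le\sqrt x$ and Cauchy--Schwarz, we get $1\le\log2+\sqrt{10^4\rho}$. Thus $\rho$ is bounded below by a positive absolute constant. Suppose that $hu_0\le u\le(h+1)u_0$ for an integer $h\ge1$, and let $\xi$ be binomial with parameters $h$ and $\rho$. By Lemma~\ref{lm:poisson}(a),
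\[
\Ex_{u\one_K}\varphi_e^2\le\Ex(1+\xi/2)^{-2}\le\Ex\frac4{(\xi+1)(\xi+2)}\le\frac4{\rho^2h^2}.
\]
For $u<u_0$ use $\varphi_e\le1$. Summing over $h$ shows that the first sum in~\eqref{eq:cost} is $O(u_0|K|)=O(N)$.

\emph{The second sum.} Integrate $G$ along the path $u\one_K$, on which $r_i,c_j\ge ud/8$ for $(i,j)\in K$. By~\eqref{eq:W} and Jensen's inequality,
\[
G(u_1\one_K)\le|K|\int_0^{u_1}\log\left(1+\frac{64}{ud^2}\right)du=O(N\log F).
\]
Continue along the paths $\mu=u_1(\one_{E_{\ell-1}}+s\one_{D_\ell})$, $0<s\le1$, and write $\Ex_{\ell,s}$ for the corresponding expectation. For $e=(i,j)\in D_\ell$, the degree bounds give $\tau_e:=\mu_e/(r_ic_j)\le64/F$. By~\eqref{eq:W} we have $\Ex_{\ell,s}(\tau_e/\varphi_e)\le1+\tau_e$, and therefore
\[
\frac{\partial G}{\partial\mu_e}=\Ex_{\ell,s}\log\frac{\tau_e}{\varphi_e}\le\frac{64}F-\Ex_{\ell,s}\,\psi(\tau_e/\varphi_e).
\]
At the end of the last path $G$ is still nonnegative, and $u_1|E|=NF$. It follows that
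\begin{equation}\label{eq:budget}
u_1\sum_\ell\sum_{e\in D_\ell}\int_0^1\Ex_{\ell,s}\,\psi(\tau_e/\varphi_e)\,ds\le G(u_1\one_K)+64N=O(N\log F).
\end{equation}
For $1/2\le s\le1$, Lemma~\ref{lm:poisson}(a) with $h=1$ and~\eqref{eq:gain} give
\begin{align*}
\Ex_{\ell,1}\varphi_e^2&\le\Ex_{\ell,s}(1+W_e/u_1)^{-2}\le4\,\Ex_{\ell,s}\varphi_e^2\\
&\le4\left(\frac{64}F\right)^{3/2}+\frac{20}{\log F}\,\Ex_{\ell,s}\,\psi(\tau_e/\varphi_e).
\end{align*}
Average over these $s$ and use~\eqref{eq:budget}. The second sum in~\eqref{eq:cost} is $O(NF^{-1/2})+O(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The plan is to pivot on all but a small random part of a random perfect matching, to couple that part with the Poisson model, and to finish in the order supplied by Lemma~\ref{lm:core}.

\emph{Step 0: reduction to regular patterns.} Delete edges until every row has degree $d$, and discard empty columns. Take $d!$ disjoint copies of $\mtb$. For each column, of degree $a$ say, split its copies into groups of size $\lfloor d/a\rfloor$ and identify each group to a single column. All column degrees now lie in $(d/2,d]$, so there are at most $2\,d!\,n$ columns. Take $d$ disjoint copies of this new pattern. For each of its columns, of degree $a'$ say, add $d-a'$ rows adjacent to exactly the $d$ copies of that column.

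The result $\mtb^*$ is $d$-regular, of order at most $2Mn$ where $M=d\cdot d!$. Its old rows carry $M$ independent copies of a matrix with law $\mathcal U(\mtb,q)$, padded by zero columns. Hence $P(\mtb^*)\le P(\mtb)^M$. It therefore suffices to prove $-\log P(\mtb)=O(\lambda N)$ for $d$-regular $\mtb$. Such a pattern has a perfect matching, so~\eqref{eq:ho} handles bounded $d$. We assume from now on that $d$ is large.

\emph{Step 1: contracting most rows.} Take $\pi$ from Lemma~\ref{lm:matching} with $\mtx=\mtb/d$. For any order of the rows, the numbers $dy_{ij}$ on the edges of a column are $1,\dots,d$, and $t_i=1/(dy_{i\pi(i)})$. Thus
\begin{equation}\label{eq:gamma}
\Gamma\le N(1+\log d),\qquad\sum_i\Ex\,t_i^{3/2}=O(N).
\end{equation}
Let $R$ contain each row independently with probability $\varepsilon=F/d$, independently of $\pi$, and place the rows of $R$ last. Let $S$ be the set of edges of $\pi$ at rows in $R$. Write $\mtb[S]$ for the subgraph induced by the vertices of $S$.

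If $i\notin R$ and $t_i>2/F$, then column $\pi(i)$ has fewer than $F/2$ neighbours in $R$. By Chernoff's bound, a given column has this property with probability at most $\eu^{-F/8}$. Each column has at most $F/2$ edges with $dy_{ij}<F/2$, and each edge lies in $\pi$ with probability $1/d$. The expected number of such rows $i$ is therefore at most $NF\eu^{-F/8}=O(N)$. For all other rows outside $R$, apply~\eqref{eq:gain}. Since $\log F=\frac15\log d$, Lemma~\ref{lm:matching} and~\eqref{eq:gamma} give $\Ex\sum_{i\notin R}p_i^2=O(N)$. By~\eqref{eq:rows},
\begin{equation}\label{eq:step1}
-\log P(\mtb)\le\Ex[-\log P(\mtb[S])]+O(\lambda N).
\end{equation}

\emph{Step 2: coupling with the Poisson model.} Only the law of $S$ matters in~\eqref{eq:step1}. We may thus realise $R$ as the first $m$ rows of a uniformly random order $\sigma$, where $m$ is binomial with parameters $n$ and $\varepsilon$, and $m,\sigma,\pi$ are independent. Put
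\[
\kappa_s=\log d-\ent\bigl(\pi(\sigma_s)\mid\sigma,\pi(\sigma_1),\dots,\pi(\sigma_{s-1})\bigr).
\]
This is nondecreasing in $s$, by the symmetry of $\sigma$ and because conditioning reduces entropy. Use the notation of Lemma~\ref{lm:matching} for the order $\sigma$, with $i=\sigma_s$ and $y=y_{i\pi(i)}$. Then
\[
\kappa_s=\Ex\log(p_i/t_i)+\Ex\log(1/y).
\]
The first terms on the right are nonnegative, and their sum over $s$ is at most $N(1+\log d)$. The second term is at most $2(s/n)\log d$, because $\Ex(1-y)\le s/n$ and $\log(1/y)\le2(1-y)\log d$ on $[1/d,1]$. For $s\le n/2$, averaging over the $\lceil n/\sqrt d\rceil$ indices starting at $s$ yields
\[
\kappa_s=O\bigl((d^{-1/2}+s/n)\log d\bigr).
\]
For $s>n/2$ this bound is trivial.

The number $\kappa_s$ is the expected relative entropy of the conditional law of $\pi(\sigma_s)$ with respect to the uniform law on the neighbours of $\sigma_s$. For $s=1,\dots,n$ in turn, couple these two laws maximally, using fresh randomness. This produces columns $J_s$ which, given $\sigma$, are independent uniform neighbours of the rows $\sigma_s$. By Pinsker's inequality, $\Pr(J_s\ne\pi(\sigma_s))\le\sqrt{\kappa_s/2}$. Since $\varepsilon n\ge1$, we have $\Ex\,m^{3/2}=O((\varepsilon n)^{3/2})$. The expected number of disagreements with $s\le m$ is therefore
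\[
O\bigl(\varepsilon n\,(d^{-1/4}+\varepsilon^{1/2})\sqrt{\log d}\bigr)=O(Nd^{-1/21}).
\]

In the set $\{(\sigma_s,J_s):s\le m\}$, each row independently has one uniform edge with probability $\varepsilon$, and otherwise none. Couple each of these Bernoulli counts with a Poisson count of mean $\varepsilon$. By adding or removing $O(n\varepsilon^2)$ points in expectation, we obtain a Poisson multiset $\eta$ with weights $u_1\one_E$.

Call a point of a multiset \emph{isolated} if it shares no vertex with another point. In expectation, at most $2n\varepsilon^2=2Nd^{-3/5}$ points of $\eta$ are not isolated. Let $S'$ consist of the isolated points of $\eta$ that belong to $S$, and put $\Delta=\eta-S'$. Then
\[
\Ex|S\setminus S'|+\Ex|\Delta|=O(Nd^{-1/21}).
\]
A nonnegative integer variable of mean $x$ has entropy at most $(1+x)\log(1+x)-x\log x$. This function is concave and increasing, and $\Delta$ has $nd$ coordinates. Hence
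\begin{equation}\label{eq:delta}
\ent(\Delta)=O(Nd^{-1/21}\log d)=O(N).
\end{equation}
Also, $P(\mtb[S])\ge(1-1/q)^{|S\setminus S'|}P(\mtb[S'])$ by Theorem~\ref{th:pivot}. In view of~\eqref{eq:step1}, it remains to show that $\Ex[-\log P(\mtb[S'])]=O(\lambda N)$.

\emph{Step 3: removing the remaining points.} Take $K,D_1,\dots,D_T$ from Lemma~\ref{lm:core}. For $\ell=T,\dots,1$, remove all points of $\eta$ that lie in $D_\ell$. Then remove the points in $K$ one at a time, in uniformly random order. At a step of the first kind, put $A=E_\ell$ and $D=D_\ell$. At a step of the second kind, put $A=K$, and let $D$ be the star of $K$ at the row of the point about to be removed. In both cases let $\zeta$ be the multiset present before the step. The \emph{current pattern} is the subgraph of $A$ induced by the vertices of $S'\cap\zeta$.

The current pattern starts as $\mtb[S']$, ends empty, and always has a perfect matching. If a step removes a point $e\in S'$, the pattern is contracted at $e$. Otherwise its edges in $D$ are deleted. (In a step of the second kind there are then no such edges, since the points of $S'$ are isolated.)

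At each step, let $\mathcal F$ be generated by $\partial\eta$, the history of removals, and the centre of $D$. The multisets $S'$ and $\Delta$ have disjoint supports, so $\mathcal F$ and $\Delta$ determine the current pattern. Let $Y=e$ if the step removes a point $e$ that is isolated in $\zeta$, and let $Y=0$ otherwise. For $e\in D$, put
\[
a_e=\Pr(Y=e\mid\mathcal F,\Delta),\qquad \bar a_e=\Pr(Y=e\mid\mathcal F).
\]
Given $\mathcal F$ and $\Delta$, the probability of contraction at $e$ is at most $a_e$. Applying Lemma~\ref{lm:step} conditionally at every step gives
\begin{equation}\label{eq:step3}
\Ex[-\log P(\mtb[S'])]\le4\lambda\,\Ex\sum_{\text{steps}}\sum_{e\in D}a_e^3 .
\end{equation}

We have $a_e^3\le32\,\bar a_e^3+32(\sqrt{a_e}-\sqrt{\bar a_e})^2$. The sum $\sum_e(\sqrt{a_e}-\sqrt{\bar a_e})^2$ is at most the relative entropy between the two conditional laws of $Y$, whose expectation is the mutual information $\mathsf I(Y;\Delta\mid\mathcal F)$. The fields $\mathcal F$ increase, and each $Y$ is determined by the next field. By the chain rule, these mutual informations sum to at most $\ent(\Delta)$. Thus
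\begin{equation}\label{eq:transfer}
\Ex\sum_{\text{steps}}\sum_ea_e^3\le32\,\Ex\sum_{\text{steps}}\sum_e\bar a_e^3+32\,\ent(\Delta).
\end{equation}

It remains to evaluate $\bar a_e$, which involves only the Poisson model. Given $\mathcal F$, the multiset $\zeta$ has the Poisson law with constant weights on $A$, conditioned on $v=\partial\zeta$. In a step of the second kind, revealing the centre does not alter this law, because the probability of each centre given $\zeta$ depends only on $v$. On the event $Y=e$, both ends of $e$ have degree one in $v$. So, by~\eqref{eq:Q} and~\eqref{eq:W},
\[
\bar a_e=\frac{\mu_eQ(v-\partial e)}{Q(v)}=\varphi_e(v-\partial e)
\]
on that event, and consequently
\[
\Ex\,\bar a_e^3=\Ex\bigl[\varphi_e(\partial\zeta-\partial e)^2;\ Y=e\bigr].
\]
At the step for $D_\ell$, the Poisson identity $\Ex[\zeta_ef(\zeta-e)]=u_1\Ex f(\zeta)$ bounds this by $u_1\Ex_{u_1\one_{E_\ell}}\varphi_e^2$. The steps of the first kind therefore contribute at most the second sum in~\eqref{eq:cost}.

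For the steps of the second kind, list the points in reverse order of removal. They are the first $m'$ terms of a sequence $e_1,e_2,\dots$ of independent uniform edges of $K$, where $m'$ is an independent Poisson variable of mean $u_1|K|$. The function $\varphi_e$ is the same for all weights $u\one_K$ with $u>0$. These steps contribute at most
\[
\sum_{s\ge1}\frac{\Pr(m'\ge s)}{|K|}\sum_{e\in K}\Ex\,\varphi_e\bigl(\partial(e_1+\dots+e_{s-1})\bigr)^2 .
\]
Since $\Pr(m'\ge s)=|K|\int_0^{u_1}\Pr(\mathrm{Poisson}(u|K|)=s-1)\,du$, this equals the first sum in~\eqref{eq:cost}.

By Lemma~\ref{lm:core} and~\eqref{eq:delta}, the right side of~\eqref{eq:transfer} is $O(N)$. Substituting in~\eqref{eq:step3} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:frac}]
For $0<p\le1$ and $t>0$,
\[
p^2\le p\le2t+2(\sqrt p-\sqrt t)^2\le2t+2\psi(t/p).
\]
Hence~\eqref{eq:rows} with $R=\emptyset$ and Lemma~\ref{lm:matching} give $-\log P(\mtb)\le24\lambda\Gamma$ for every order of the rows.

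Order the rows by independent uniform times in $[0,1]$. Given that row $i$ has time $s$, the mean of $y_{ij}$ is $1-s(c_j-x_{ij})$. Also $\int_{1-c_j}^1\log u\,du=\sum_ix_{ij}\int_0^1\log(1-sc_j)\,ds$. By Jensen's inequality and $c_j\le1$,
\[
\Ex\,\Gamma\le\sum_{i,j}x_{ij}\int_0^1\log\left(1+\frac{sx_{ij}}{1-s}\right)ds.
\]
With $x=x_{ij}$, the integral equals $x\log(1/x)/(1-x)$, or $1$ if $x=1$. This is at most $x\log(\eu/x)$. Thus some order has $\Gamma\le\Phi(\mtx)$.
\end{proof}

\end{document}
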